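# Component-Wise Identifiability under Binder-Only Selection: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual-screening models learn mostly from protein-molecule pairs that are known to bind, which raises the question of what such data determine. Li, Tian and Zhang proved that the latent concepts and the support of their interaction mask are component-wise identifiable among affinely related models, given an antichain mask, a non-bilinear compatibility function and sparsity minimality. Their proof combines a spanning argument with a combinatorial lemma on sparse matrices. We prove the same theorem with one derivative and one rank bound in place of both. The argument also shows that recovering the concepts requires no sparsity: it is enough that no two rows, and no two columns, of the mask are proportional.

## 1 Introduction

Training data for protein-molecule virtual screening are selected by binding. Selection makes the features of the molecule and the protein dependent, and one would like to know whether this dependence determines the features. Li, Tian and Zhang [1] study the question in a model whose binding score is a weighted sum of pairwise compatibilities between scalar latent concepts. Their main result is Theorem 2 of [1], restated as Theorem 1 below. It reduces an affine ambiguity in the concepts to permutations and coordinate-wise maps, and it recovers which pairs of concepts interact.

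Two kinds of argument are commonly used to remove a linear ambiguity. Sparsity arguments [2, 3] count the nonzero entries of a transformed matrix. Hessian arguments, which come from independent component analysis [4, 5], use the fact that a sum of univariate functions has no mixed second derivatives. App. A1 discusses earlier work in more detail.

The proof in [1], the only earlier one we know, is of the first kind. It differentiates once in each modality and shows that the resulting matrices span all matrices supported on the mask. These equations couple the two unknown linear maps. A separate lemma uncouples them, using a dimension count, permutations extracted from two determinants, and two containment arguments.

Can each linear map be isolated from the start? It can, by a Hessian argument. Differentiating along two different concepts of the *same* modality removes the competing score altogether. What remains is an equation in one linear map and the true mask.

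We make three contributions. (i) We prove the theorem of [1] at full strength without the spanning argument or the lemma (App. A2.2). Beyond calculus and Bayes' rule, the proof uses only rank-nullity and the identity theorem for analytic functions. (ii) The same proof recovers the concepts under weaker conditions on the mask and the compatibility function, and without sparsity minimality (Theorem 2). (iii) Small examples show that the remaining conditions on the mask and the compatibility function cannot be dropped (App. A2.3).

## 2 Theoretical Analysis: One Modality at a Time

We recall the model of [1] in §2.1 and state the results in §2.2.

### 2.1 Causal Model: Pairwise Scores under Selection

A molecule $x^M=g^M(\mathbf c^M,\varepsilon^M)$ and a protein $x^P=g^P(\mathbf c^P,\varepsilon^P)$ are generated from concepts $\mathbf c^M\in\mathbb R^{K_M}$, $\mathbf c^P\in\mathbb R^{K_P}$ and noise. A binding indicator $B$ depends on the concepts through the score

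$$
S(\mathbf c^M,\mathbf c^P)=\sum_{i=1}^{K_M}\sum_{j=1}^{K_P}\mathcal M_{ij}\,\phi(c_i^M,c_j^P),
$$

where $\mathcal M\in\mathbb R_{\ge0}^{K_M\times K_P}$ is the mask and $\phi:\mathbb R^2\to\mathbb R$ is the compatibility function. We observe only $p^{\mathcal D}$, the law of $(x^M,x^P)$ given $B=1$. Subscripts on $\phi$ denote partial derivatives, so that $\phi_{112}=\partial_1^2\partial_2\phi$. We write $\|\mathcal M\|_0$ for the number of nonzero entries of $\mathcal M$.

**Definition 1 (Component-wise agreement).** Two parameterizations $(g^M,g^P,\mathcal M,\phi)$ and $(\tilde g^M,\tilde g^P,\widetilde{\mathcal M},\tilde\phi)$ *agree component-wise* if there are permutations $\pi$ of $[K_M]$ and $\varsigma$ of $[K_P]$ such that:

- **(a)** each $\tilde c^M_{\pi(i)}$ is an affine function of $c^M_i$ alone, and each $\tilde c^P_{\varsigma(j)}$ is an affine function of $c^P_j$ alone;
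- **(b)** $\operatorname{supp}(\widetilde{\mathcal M})=\{(\pi(i),\varsigma(j)):(i,j)\in\operatorname{supp}(\mathcal M)\}$.

This is the conclusion that [1, Theorem 2] summarizes as component-wise identifiability.

**Assumption 1 (Concept recoverability).** $\mathbf c^M$ is a function of $x^M$, and $\mathbf c^P$ is a function of $x^P$.

**Assumption 2 (Prior independence).** Before selection, $(\mathbf c^M,\mathbf c^P)$ has a product law $\mu\otimes\nu$.

**Assumption 3 (Positivity).** $P(B=1)>0$, and $\mu,\nu$ have open supports $U,V$. That is, they are carried by these open sets and give positive mass to every nonempty open subset of them.

**Assumption 4 (Log-linear selection).** $P(B=1\mid\mathbf c^M,\mathbf c^P)=\kappa\, e^{S(\mathbf c^M,\mathbf c^P)}$ on $U\times V$, for some $\kappa>0$.

These are the assumptions of [1], less a coverage clause that we do not need.

### 2.2 Identifiability Results

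In both theorems, the two parameterizations satisfy Assumptions 1–4 and induce the same $p^{\mathcal D}$, and $\tilde\phi\in C^2$.

> **Theorem 1 (Component-wise identifiability; [1, Theorem 2]).** Suppose that:
>
> **(i)** *(Antichain mask)* The row supports $R_i=\{j:\mathcal M_{ij}\ne0\}$ are nonempty, and $R_i\not\subseteq R_{i'}$ for $i\neq i'$. The same holds for the column supports.
>
> **(ii)** *(Non-bilinear compatibility)* $\phi$ is real-analytic on $\mathbb R^2$ and $\phi_{1122}\not\equiv0$.
>
> **(iii)** *(Affine ambiguity)* $\tilde{\mathbf c}^M=T_M\mathbf c^M+\mathbf t_M$ and $\tilde{\mathbf c}^P=T_P\mathbf c^P+\mathbf t_P$, with $T_M$ and $T_P$ invertible.
>
> **(iv)** *(Sparsity minimality)* $\|\widetilde{\mathcal M}\|_0\le\|\mathcal M\|_0$.
>
> Then the two parameterizations agree component-wise.

**Remark 1.** The core of the proof is as follows. Let $\mathbf p,\mathbf q$ be different columns of $T_M^{-1}$. Differentiating along $\mathbf p$ and $\mathbf q$ kills the competing score, and one more derivative on the protein side leads to

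$$
\mathbf q^\top\operatorname{diag}(\mathbf p)\,\mathcal M=0 .
$$

There are $K_M-1$ independent choices of $\mathbf q$, so $\operatorname{diag}(\mathbf p)\mathcal M$ has rank at most one. No two rows of $\mathcal M$ are proportional, so $\mathbf p$ has a single nonzero entry. The details are in App. A2.2.

> **Theorem 2 (Identifiability without sparsity).** Suppose that Condition (iii) holds and that:
>
> **(i′)** $\mathcal M\neq0$, any two rows of $\mathcal M$ are linearly independent, and so are any two columns.
>
> **(ii′)** $\phi$ is real-analytic on $\mathbb R^2$, $\phi_{112}\not\equiv0$ and $\phi_{122}\not\equiv0$.
>
> Then part (a) of Definition 1 holds, and so does the inclusion $\supseteq$ in part (b). Equality holds in (b) if Condition (iv) holds or if $\tilde\phi$ is real-analytic on $\mathbb R^2$.

**Remark 2.** Condition (i) implies (i′), and (ii) implies (ii′). Theorem 2 also covers masks with nested supports, masks with no zero entries, and functions such as $\phi(s,t)=s^2t+st^2$. Minimality serves only to exclude superfluous entries of $\widetilde{\mathcal M}$. The proof is in App. A2.3.

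## 3 Conclusion

In the binding model of [1], the linear ambiguity can be removed separately in each modality, because the score is additive in the concepts of each. This gives a short proof of component-wise identifiability. It also shows what the antichain condition contributes: it keeps the rows, and the columns, of the mask from being proportional.

## A1 Extended Related Work

**Diagonal Hessians.** The device in Step 2 of our proof is due to Lin [4] and Theis [5]. Theis used it to give a short proof of the identifiability of linear independent component analysis. Step 3 is the known uniqueness criterion for joint diagonalization by congruence, which asks that no two diagonal profiles be collinear (see Afsari [6]). We prove it in place.

**Pairwise potentials.** Morioka and Hyvärinen [7] study essentially the same latent density, with nonlinear mixing, and their hypotheses already involve $\phi_{112}$ and $\phi_{122}$. Their Theorem 1 needs an adjacency matrix of full row rank, which Condition (i) does not supply. For example, the $6\times4$ incidence matrix of the pairs in a four-element set satisfies (i).

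**Additive structure.** Following the work on additive decoders [8], Proposition 1 of [1] uses mixed derivatives within one modality to treat nonlinear reparameterizations. It assumes pointwise linear independence of $2K_M$ derivative vectors. That assumption fails for $\phi(s,t)=s^2t^2$, which satisfies (ii), so the proposition does not yield Theorem 1.

**Positioning.** Our contribution is the observation that, under affine ambiguity, the Hessian method needs no hypothesis beyond those of Theorem 1 and replaces the sparsity argument. Step 1 below is the reduction of [1], written with attention to null sets. Step 4 is the cross-derivative identity of [1], applied after the concepts have been separated. The proofs rely on no result from the papers cited.

## A2 Theoretical Framework: Examples and Proofs

We abbreviate $\mathbf u=\mathbf c^M$ and $\mathbf v=\mathbf c^P$, and put $\tilde{\mathbf u}=T_M\mathbf u+\mathbf t_M$ and $\tilde{\mathbf v}=T_P\mathbf v+\mathbf t_P$. In the true coordinates, the competing score is

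$$
\widehat S(\mathbf u,\mathbf v)=\sum_{k,l}\widetilde{\mathcal M}_{kl}\,\tilde\phi(\tilde u_k,\tilde v_l).
$$

The symbol $\partial_{\mathbf p}$ denotes the derivative in $\mathbf u$ along the vector $\mathbf p$.

### A2.1 Toy Case: Two Nested Supports

Let $\phi(s,t)=s^2t^2$ and $\mathcal M=\big[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\big]$. The sparsity lemma of [1] does not apply to this mask. The score is $S=(u_1^2+u_2^2)v_1^2+u_2^2v_2^2$. If $\mathbf p,\mathbf q$ are the columns of $T_M^{-1}$, then

$$
\partial_{\mathbf p}\partial_{\mathbf q}S=2(p_1q_1+p_2q_2)\,v_1^2+2p_2q_2\,v_2^2 .
$$

Step 2 below shows that this cannot depend on $\mathbf v$. Hence $p_1q_1=p_2q_2=0$, so $\mathbf p$ and $\mathbf q$ lie on different coordinate axes.

### A2.2 Full Proof of Theorem 1

By Condition (ii), none of $\phi_{12}$, $\phi_{112}$, $\phi_{122}$ is identically zero. We use the identity theorem: a real-analytic function on $\mathbb R^n$ that vanishes on a nonempty open set vanishes everywhere.

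**Step 1: Matching the scores.** Under $p^{\mathcal D}$, Bayes' rule gives $(\mathbf u,\mathbf v)$ a law proportional to $e^{S}(\mu\otimes\nu)$. Apply the same rule to the second parameterization and invert the two affine maps. This shows that the law is also proportional to $e^{\widehat S}(\mu'\otimes\nu')$, for some probability measures $\mu',\nu'$.

Put $\Delta=S-\widehat S$. Then $e^{\Delta}(\mu\otimes\nu)$ is a product measure. Taking marginals shows that its density $e^\Delta$ has the form $f(\mathbf u)h(\mathbf v)$ almost everywhere. Therefore

$$
\Delta(\mathbf u,\mathbf v)+\Delta(\mathbf u',\mathbf v')=\Delta(\mathbf u,\mathbf v')+\Delta(\mathbf u',\mathbf v)
$$

almost everywhere, and by continuity for all $\mathbf u,\mathbf u'\in U$ and $\mathbf v,\mathbf v'\in V$. Fixing $\mathbf u'$ and $\mathbf v'$ gives $C^2$ functions $a,b$ with

$$
S(\mathbf u,\mathbf v)=\widehat S(\mathbf u,\mathbf v)+a(\mathbf u)+b(\mathbf v)\qquad\text{on }U\times V. \tag{1}
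$$

**Step 2: One derivative.** Let $\mathbf p,\mathbf q$ be two different columns of $T_M^{-1}$. Moving $\mathbf u$ along $\mathbf p$ changes just one coordinate of $\tilde{\mathbf u}$, and moving it along $\mathbf q$ changes just one other. No term of $\widehat S$ involves both, so $\partial_{\mathbf p}\partial_{\mathbf q}\widehat S=0$. By (1), the analytic function $\partial_{\mathbf p}\partial_{\mathbf q}S$ equals $\partial_{\mathbf p}\partial_{\mathbf q}a$ on $U\times V$, and so does not depend on $\mathbf v$ there. Its derivative in $v_j$ therefore vanishes:

$$
\sum_i p_iq_i\,\mathcal M_{ij}\,\phi_{112}(u_i,v_j)=0\qquad\text{for every }j .
$$

By the identity theorem, this holds for all $(\mathbf u,\mathbf v)\in\mathbb R^{K_M}\times\mathbb R^{K_P}$. Choose $(s,t)$ with $\phi_{112}(s,t)\ne0$, and set every $u_i=s$ and every $v_j=t$. We obtain

$$
\mathbf q^\top\operatorname{diag}(\mathbf p)\,\mathcal M=0 . \tag{2}
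$$

**Step 3: One rank bound.** Fix $\mathbf p$. The other $K_M-1$ columns of $T_M^{-1}$ are linearly independent and satisfy (2), so $\operatorname{diag}(\mathbf p)\mathcal M$ has rank at most one. If two entries $p_i,p_{i'}$ were nonzero, rows $i$ and $i'$ of $\mathcal M$ would be linearly dependent. One of $R_i,R_{i'}$ would then contain the other, contrary to (i).

Thus each column of the invertible matrix $T_M^{-1}$ has exactly one nonzero entry. It is a permutation matrix times an invertible diagonal matrix, and so is $T_M$. Exchanging the modalities, with $\phi_{122}$ in place of $\phi_{112}$, gives the same for $T_P$. This is part (a) of Definition 1: $\tilde u_{\pi(i)}$ is an affine function of $u_i$ with slope $\alpha_i\neq0$, and $\tilde v_{\varsigma(j)}$ is an affine function of $v_j$ with slope $\beta_j\neq0$.

**Step 4: Reading off the support.** Applying $\partial_{u_i}\partial_{v_j}$ to (1) now gives

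$$
\mathcal M_{ij}\,\phi_{12}(u_i,v_j)=\alpha_i\beta_j\,\widetilde{\mathcal M}_{\pi(i)\varsigma(j)}\,\tilde\phi_{12}(\tilde u_{\pi(i)},\tilde v_{\varsigma(j)})\qquad\text{on }U\times V. \tag{3}
$$

If $\mathcal M_{ij}\ne0$, the identity theorem shows that the left side is nonzero somewhere on $U\times V$, so $\widetilde{\mathcal M}_{\pi(i)\varsigma(j)}\ne0$. This is the inclusion $\supseteq$ in part (b), and Condition (iv) makes it an equality. $\square$

### A2.3 Full Proof of Theorem 2

The proof above used (i) only to rule out two linearly dependent rows or columns, which (i′) does directly. It used (ii) only through analyticity and the fact that $\phi_{12},\phi_{112},\phi_{122}$ are not identically zero, which (ii′) provides. It used (iv) only in its last sentence. This proves every claim except the one about analytic $\tilde\phi$.

Suppose $\tilde\phi$ is analytic. Since $\mathcal M\ne0$, equation (3) shows that $\tilde\phi_{12}\not\equiv0$. The identity theorem, applied now to the right side of (3), shows that $\widetilde{\mathcal M}_{\pi(i)\varsigma(j)}\ne0$ implies $\mathcal M_{ij}\ne0$. $\square$

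**Example 1 (Which conditions are needed).** In each case, take the concepts to be uniform on open unit cubes and observed directly, with $\kappa$ small enough that $\kappa e^S\le1$. Give the competitor the transformed priors and the inverse affine maps as generators. If $\widehat S=S$, the two parameterizations then induce the same $p^{\mathcal D}$.

(a) *Condition (i′).* Let $\phi(s,t)=s^2t^2$, and let the second row of $\mathcal M$ be $\lambda\ge0$ times the first. The score depends on $u_1,u_2$ only through $u_1^2+\lambda u_2^2$. If $\lambda>0$, rotate $(u_1,\sqrt\lambda\,u_2)$ by $45^\circ$. If $\lambda=0$, replace $u_2$ by $u_1+u_2$. Either change mixes the concepts and preserves the score, with the same mask and the same $\phi$.

(b) *Condition (ii′).* Let $\phi(s,t)=st^2$, so that $\phi_{112}\equiv0$, and let $\mathcal M$ have rows $(1,0),(0,1),(1,1)$. Then $S=(u_1+u_3)v_1^2+(u_2+u_3)v_2^2$. The mixed concepts $\tilde{\mathbf u}=(u_1-u_3,\,u_2-u_3,\,2u_3)$ give the same score, again with the same mask and the same $\phi$.

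(c) *Condition (iv), for the support.* Let $\phi(s,t)=s^2t^2$, $\mathcal M=I_2$, $\tilde{\mathbf u}=(u_1,u_2+2)$ and $\tilde{\mathbf v}=(v_1,v_2+2)$. Choose a smooth $\tilde\phi$ that equals $\phi(s,t)$ on $[0,1]^2$, equals $\phi(s-2,t-2)$ on $[2,3]^2$, and vanishes on $[0,1]\times[2,3]$ and $[2,3]\times[0,1]$. The all-ones mask $\widetilde{\mathcal M}$ then gives $\widehat S=S$.

## A3 Limitations

Like the theorem of [1], both results assume log-linear selection and an affine relation between the two concept systems. Neither applies to a bilinear compatibility function, which is the kind used in the implementation of [1].
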